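# Matching the Most Informative Sentences: The Data Overhead of Selection by Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

FisherSFT (Deb et al., 2025) picks fine-tuning sentences greedily by the log determinant of their token embeddings. We ask how many sentences it must pick before it holds at least as much information as the best set of $n$. Submodularity gives no finite answer. For sentences of at most $M$ tokens with embeddings of norm at most one, we show that the worst-case answer lies between $n(\log\log M-1)$ and $\lceil n(\log\log(1+M)+4)\rceil$. Unless P = NP, no polynomial-time method improves the leading term. When embeddings can be large relative to the regularizer, the overhead of greedy selection is unbounded already for two-token sentences. For this regime we give a new algorithm whose overhead is $(1+o(1))\log r$ for sentences of rank $r$, at every scale. This is also optimal.

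## 1 Introduction

The cost of *supervised fine-tuning (SFT)* grows with the amount of training text, so it pays to choose that text well. Deb et al. (2025) treat the choice as an optimal design problem. A sentence contributes the sum of the outer products of its token embeddings, and a set of sentences is scored by the log determinant of its total contribution. Their method, FisherSFT, maximizes this *information gain* greedily. It differs from classical design in that one choice adds a matrix of high rank.

Deb et al. report their gains in units of data: how many sentences one method needs to reach the level of another. Their justification for greedy selection is in different units. By Nemhauser et al. (1978), $t$ greedy steps attain a fraction $1-e^{-t/n}$ of the value of the best $n$ sentences. This fraction never reaches one, and a small fraction of a log determinant can be worth a great deal of data. If the information in $n$ sentences is about $d\log n$, then $n^{1-\varepsilon}$ sentences already hold a fraction $1-\varepsilon$ of it.

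We therefore ask the question in units of data. *How many sentences must an efficient method select to be at least as informative as the best $n$?* We call the ratio of the two counts the *overhead*. Earlier bounds on it depend on the last gain of the run, which can be arbitrarily small. Appendix A discusses these bounds and other related work.

Our contributions are as follows.

**(1)** In Section 4 we prove that FisherSFT has overhead at most $\log\log(1+M)+4$, up to rounding, under the normalization of Deb et al. The bound needs no diversity assumption and does not depend on the dimension or the corpus size. For sentences of up to 1024 tokens, the first $6n$ choices are at least as informative as any $n$ sentences, for all $n$ at once.

**(2)** In Section 5 we show that this bound is tight up to an additive constant, and that improving its leading term is NP-hard.

**(3)** We show that the normalization matters. If a sentence can exceed the regularizer by a factor $\rho$, the worst-case overhead of FisherSFT is $\Theta(\log\log\rho)$, even with two tokens per sentence.

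**(4)** In Section 3 we give an algorithm whose overhead depends only on the rank $r$ of the sentences. Together, our bounds identify the best overhead attainable in polynomial time as $(1+o(1))\log\min\{r,\log\rho\}$.

## 2 Problem Formulation

The corpus has $N$ sentences. Sentence $i$ is given by embeddings $x_{i,1},\dots,x_{i,M_i}\in\mathbb R^d$, which we treat as arbitrary input vectors. Fix a regularizer $V_0\succ0$. For $S\subseteq[N]$, define
$$A_i=\sum_{j=1}^{M_i}x_{i,j}x_{i,j}^\top,\qquad V_S=V_0+\sum_{i\in S}A_i,\qquad f(S)=\log\det V_S-\log\det V_0 .$$
Logarithms are natural. The *gain* of a sentence $i\notin S$ is
$$\Delta_i(S)=f(S\cup\{i\})-f(S)=\log\det(I+V_S^{-1}A_i).$$

**Objective:** Let $\mathrm{OPT}_n=\max_{|O|\le n}f(O)$. We want a small set $S$ with $f(S)\ge \mathrm{OPT}_n$. Its overhead is $|S|/n$.

The following assumption only names two parameters of the corpus.

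**Assumption 2.1.** Every $A_i$ has rank at most $r$ and satisfies $A_i\preceq\rho V_0$, where $\rho\ge1$.

In the *normalized setting* of Deb et al., $V_0=I$, $\|x_{i,j}\|\le1$ and $M_i\le M$, so we may take $\rho=M$. With $V_0=\sigma^2I$ and $\sigma\le 1$, we may take $\rho=M/\sigma^2$.

We use three standard facts. Gains are nonnegative and do not increase as $S$ grows. The function $f$ and Assumption 2.1 are unchanged when one congruence $X\mapsto PXP^\top$ is applied to all matrices, so we may assume that any one positive definite matrix is $I$. Finally, $0\prec X\preceq Y$ implies $\log X\preceq\log Y$ (Bhatia, 1997).

## 3 Algorithm

### 3.1 Greedy Optimal Design

FisherSFT starts from $S_0=\emptyset$. It forms $S_t$ by adding a sentence $i\notin S_{t-1}$ that maximizes $\Delta_i(S_{t-1})$, with ties broken arbitrarily. We write $\gamma_1\ge\gamma_2\ge\cdots$ for the gains of its choices, and set
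$$T(n)=\min\{t: f(S_t)\ge\mathrm{OPT}_n\}.$$

### 3.2 Clipped Optimal Design

Greedy selection can revisit the same directions at many different scales. Our algorithm first finds the right scale in every direction, in the form of a matrix $W\succ0$.

Let $W^{-1/2}A_iW^{-1/2}=\sum_j\mu_ju_ju_j^\top$ be an eigendecomposition. We split sentence $i$ into a *clipped matrix* and a scalar *bonus*:
$$B_i^W=W^{1/2}\Big(\sum_j\min\{\mu_j,1\}\,u_ju_j^\top\Big)W^{1/2},\qquad \beta_i^W=\sum_j\log\max\{\mu_j,1\}.$$
Then $B_i^W\preceq A_i$ and $B_i^W\preceq W$. These define a concave function of $z\in[0,1]^N$,
$$F_W(z)=\log\det\Big(V_0+\sum_iz_iB_i^W\Big)+\sum_iz_i\beta_i^W .$$

**Lemma 3.1.** For all $W,W'\succ0$, $S\subseteq[N]$ and $i\in[N]$:

(a) $\log\det V_S\le F_W(\mathbf 1_S)$;

(b) $\beta_i^{W'}+\operatorname{tr}(W'^{-1}B_i^{W'})\le\beta_i^W+\operatorname{tr}(W'^{-1}B_i^W)$.

Thus every $F_W$ is a relaxation of the design problem. We look for a $W$ that agrees with the design matrix of its own fractional solution. We then choose sentences that collect the bonuses. After that, we gradually replace the fractional part of the design by whole sentences.

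We use one result as a subroutine (Nikolov, 2015, Theorem 4): given a positive semidefinite matrix and an integer $j$, a deterministic polynomial-time algorithm finds a $j\times j$ principal minor within a factor $e^{j+o(j)}$ of the largest one.

**Algorithm 1 (ClipOD).** Assume $r\ge3$ and set
$$m=n\Big(1+\frac1{\log r}\Big),\qquad \delta=\frac1{3Ndr(1+\log\rho)},\qquad b=\frac1{1-\delta}.$$
Let $Z=\{z\in[0,1]^N:\sum_iz_i\le m\}$. If $m\ge N$, or if all sentences are selected at some point, return $[N]$.

1. **Relax.** Start from $W=V_0$. Find $z\in Z$ such that $s=\nabla F_W(z)$ satisfies $\max_{z'\in Z}\langle s,z'-z\rangle\le\delta^2/8$. Let $W^+=V_0+\sum_iz_iB_i^W$. If $(1-\delta)W\preceq W^+\preceq(1+\delta)W$, continue with $B_i=B_i^W$ and $\beta_i=\beta_i^W$. Otherwise repeat with $W\leftarrow W^+$.

2. **Collect.** Let $\lambda$ be the $\lceil m\rceil$-th largest entry of $s$. Set $S=\{i:z_i\ge\frac12\text{ or }s_i>\lambda\}$. Then, $\lceil m\log(1+\log r)\rceil$ times, add the sentence that most increases $\log\det U_S$, where
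$$U_S=W+\sum_{i\in S}(A_i-z_iB_i).$$

3. **Withdraw.** For $J\subseteq[N]\setminus S$ and $u\ge0$, let
$$V(J,u)=V_S+\sum_{i\in J}B_i+e^{-u}\sum_{i\notin S\cup J}z_iB_i .$$
Start from $J=\emptyset$ and $u=0$. While $u<r\log r$, add to $J$ the sentence that most increases $\log\det V(J,u)$, and then increase $u$ by $\eta(u)=\log(1+e^u/2)/(bm)$.

4. **Complete.** Let $Q=V_S+\sum_{i\in J}B_i$ and $k=-\partial_u\log\det V(J,u)$. Write each $B_i$ with $i\notin S\cup J$ as a sum of at most $r$ *pieces* $v_pv_p^\top$. Let $\Gamma_{pp'}=v_p^\top Q^{-1}v_{p'}$. Run Nikolov's algorithm on $I+\Gamma$ for every size $j\le2k$ and keep the largest minor found. Add to $J$ the sentences that own its pieces.

5. **Finish.** Run FisherSFT from $S\cup J$ for $C_1n$ more steps, where $C_1$ is an absolute constant, and return the result.

The next three lemmas describe Steps 1–4. All constants hidden in $O(\cdot)$ are absolute.

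**Lemma 3.2.** Step 1 stops after $O(Nr(1+\log\rho)/\delta^2)$ iterations.

**Lemma 3.3.** After Step 2, $|S|\le m\log(1+\log r)+4m$. The matrix $\widetilde V=V(\emptyset,0)$ satisfies $\widetilde V\succeq(1-\delta)W$ and
$$\log\det\widetilde V\ge\log\det V_0+\mathrm{OPT}_n-1 .$$

**Lemma 3.4.** After Step 4, $|J|\le(m+1)\log(r\log r)+O(m)$ and
$$\log\det V_{S\cup J}\ge\log\det\widetilde V-O(m).$$

Lemmas 3.1–3.4 are proved in Appendix B.

## 4 Overhead Bounds

Our first bound depends only on the scale of the sentences.

**Theorem 4.1.** Under Assumption 2.1, FisherSFT satisfies, for every $n$,
$$T(n)\le\big\lceil n\,(\log\log(1+\rho)+4)\big\rceil .$$

The theorem holds for arbitrary positive semidefinite $A_i$. In particular, it covers greedy selection with the exact softmax Fisher information $\sum_j(\operatorname{diag}p_{i,j}-p_{i,j}p_{i,j}^\top)\otimes x_{i,j}x_{i,j}^\top$, where $p_{i,j}$ are the next-token probabilities of a fixed model. The bound is then independent of the vocabulary size.

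Our second bound depends only on the rank. Running time is counted in real arithmetic, with logarithms, exponentials and eigendecompositions as primitives.

**Theorem 4.2.** Under Assumption 2.1 with $r\ge3$, Algorithm 1 runs in time polynomial in $N$, $d$, $r$ and $\log\rho$. It returns a set of value at least $\mathrm{OPT}_n$ and size at most
$$(n+1)\big(\log r+2\log\log r+O(1)\big).$$

### 4.1 Proof of Theorem 4.1

Submodularity bounds the gap $f(O)-f(S)$ by the sum of the gains of the sentences in $O\setminus S$. We replace each gain by a quantity that compares it with the sentence's own leverage in $O$. Let
$$K=\frac{\rho}{\log(1+\rho)},\qquad h(x)=\max\Big\{0,\;1+\log\min\{e^x-1,\,Kx\}\Big\}\quad(x>0).$$
The function $h$ is nondecreasing. It vanishes near zero and grows only logarithmically beyond $\log(1+\rho)$.

**Lemma 4.3.** Let $O$ be a set of sentences with $A_i\neq0$, and let $\ell_i=\operatorname{tr}(V_O^{-1}A_i)$. For every $S$,
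$$f(O)-f(S)\le\sum_{i\in O\setminus S}\ell_i\,h\big(\Delta_i(S)/\ell_i\big).$$

*Proof.* Assume $V_O=I$, so that $\ell_i=\operatorname{tr}A_i$. Write $V=V_S$ and $Q=V_{O\cap S}$. Then $0\prec Q\preceq V$ and $I=Q+\sum_{i\in O\setminus S}A_i$. Operator monotonicity and the inequality $-q\log q\le1-q$ give
$$-\operatorname{tr}(Q\log V)\le-\operatorname{tr}(Q\log Q)\le\operatorname{tr}(I-Q)=\sum_{i\in O\setminus S}\ell_i .$$
Therefore, with $y_i=-\operatorname{tr}(A_i\log V)/\ell_i$,
$$f(O)-f(S)=-\operatorname{tr}\log V\le\sum_{i\in O\setminus S}\ell_i(1+y_i).\tag{1}$$

Fix $i\in O\setminus S$ and write $\Delta=\Delta_i(S)$. Let $V=\sum_jv_ju_ju_j^\top$ be an eigendecomposition. Let $v$ be the random variable that equals $v_j$ with probability $u_j^\top A_iu_j/\ell_i$. Then $y_i=\mathbb E\log(1/v)$. We bound $y_i$ in two ways.

First, $A_i\preceq I$ and the function $y\mapsto\log(1+e^y)$ is convex. Hence
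$$\Delta=\int_0^1\operatorname{tr}\big((V+tA_i)^{-1}A_i\big)\,dt\ge\int_0^1\operatorname{tr}\big((V+tI)^{-1}A_i\big)\,dt=\ell_i\,\mathbb E\log(1+1/v)\ge\ell_i\log(1+e^{y_i}).$$

Second, the eigenvalues of $V^{-1}A_i$ lie in $[0,\rho]$, and $\mu\le K\log(1+\mu)$ on that interval. Hence
$$K\Delta\ge\operatorname{tr}(V^{-1}A_i)=\ell_i\,\mathbb E[1/v]\ge\ell_ie^{y_i}.$$

Together these give $1+y_i\le h(\Delta/\ell_i)$. Substituting in (1) proves the lemma. ∎

**Lemma 4.4.** $\displaystyle\int_0^\infty h(x)x^{-2}\,dx<\log\log(1+\rho)+4$.

*Proof.* Let $x_0=\log(1+1/e)$ and $x_1=\log(1+\rho)$, so that $x_1\ge\log2>x_0$. Then $h=0$ on $(0,x_0]$. On $(x_0,x_1)$ we have $h'(x)=1+1/(e^x-1)$, and beyond $x_1$ we have $h'(x)=1/x$.

Write $1/(e^x-1)=1/x-q(x)$. Then $q\ge0$, and the inequality $\coth y\le1/y+y/3$ gives $q(x)\ge\frac12-\frac x{12}$. Integrating by parts,
$$\int_0^\infty\frac{h(x)}{x^2}dx=\int_{x_0}^\infty\frac{h'(x)}x\,dx=\log x_1+\log\frac1{x_0}+\frac1{x_0}-\int_{x_0}^{x_1}\frac{q(x)}x\,dx .$$
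Here $\log(1/x_0)<1.161$ and $1/x_0<3.193$. The last integral is at least $\int_{x_0}^{\log2}(\frac1{2x}-\frac1{12})\,dx>0.365$. ∎

We now prove the theorem. Let $O$ attain $\mathrm{OPT}_n$, with zero matrices removed, and suppose that $f(S_T)<f(O)$. Then $\gamma_1,\dots,\gamma_T>0$. We claim that for every $\lambda>0$,
$$\sum_{t\le T:\ \gamma_t\le\lambda}\gamma_t\;\le\;\sum_{i\in O}\ell_i\,h(\lambda/\ell_i).\tag{2}$$
This is clear if the left sum is empty. Otherwise let $\tau$ be its first index. The sum equals $f(S_T)-f(S_{\tau-1})$, which is less than $f(O)-f(S_{\tau-1})$. Every gain at $S_{\tau-1}$ is at most $\gamma_\tau\le\lambda$, so Lemma 4.3 gives (2).

Integrate (2) against $\lambda^{-2}d\lambda$ over $(0,\infty)$. Each step $t$ contributes exactly one on the left. Each $i\in O$ contributes $\int_0^\infty h(x)x^{-2}dx$ on the right, whatever the value of $\ell_i$. By Lemma 4.4, $T<n(\log\log(1+\rho)+4)$. ∎

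The same proof handles token budgets. Suppose that sentences are chosen by gain per token, and let $\gamma_t$ be that ratio for the $t$-th choice $i_t$. For any set $O$ with $f(S_T)<f(O)$, inequality (2) becomes
$$\sum_{t\le T:\ \gamma_t\le\lambda}M_{i_t}\gamma_t\le\sum_{i\in O}\ell_ih(\lambda M_i/\ell_i).$$
So fewer than $(\log\log(1+\rho)+4)\sum_{i\in O}M_i$ tokens are chosen before the step that reaches $f(O)$.

### 4.2 Proof of Theorem 4.2

Theorem 4.1 lets us remove an additive error exactly, at any scale.

**Lemma 4.5.** Suppose $f(S)\ge\mathrm{OPT}_n-\theta n$ with $\theta\ge1$. Then FisherSFT started from $S$ reaches $\mathrm{OPT}_n$ within $n+\lceil n(\log\theta+4)\rceil$ steps.

*Proof.* Let $S'$ be the set after $n$ steps, and suppose $f(S')<\mathrm{OPT}_n$. The last gain was at most $\theta$, so every remaining gain is at most $\theta$. Hence $A_i\preceq(e^\theta-1)V_{S'}$ for all $i\notin S'$. By monotonicity, adding at most $n$ of these sentences to $S'$ can reach $\mathrm{OPT}_n$. Apply Theorem 4.1 to them, with regularizer $V_{S'}$ and $\rho=e^\theta-1$. ∎

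Since $m\le2n$, Lemmas 3.3 and 3.4 give $f(S\cup J)\ge\mathrm{OPT}_n-O(n)$. By Lemma 4.5, Step 5 reaches $\mathrm{OPT}_n$ if $C_1$ is large enough. The number of selected sentences is at most
$$m\log(1+\log r)+(m+1)\log(r\log r)+O(n)\le(n+1)\big(\log r+2\log\log r+O(1)\big),$$
where we used $m=n+n/\log r$.

It remains to bound the running time. Every $W$ in Step 1 satisfies $V_0\preceq W\preceq(1+N\rho)V_0$. The first and second derivatives of the concave function $F_W$ on $Z$ are bounded by a polynomial in $d$ and $\rho$. The required $z$ is therefore obtained by maximizing $F_W$ to accuracy $1/\mathrm{poly}(N,d,r,\rho)$, which the ellipsoid method does in the stated time. Lemma 3.2 bounds the number of repetitions.

In Step 4, the eigenvalues of $I+\Gamma$ lie in $[1,1+Nr\rho]$. Rounding its entries to polynomially many bits thus changes each principal minor by a factor of at most two, which the $O(m)$ term in Lemma 3.4 absorbs. The other steps evaluate polynomially many determinants. ∎

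## 5 Lower Bounds

We show that Theorem 4.1 is tight in Section 5.1, that bounded rank does not help FisherSFT in Section 5.2, and that our bounds are optimal among polynomial-time methods in Section 5.3.

### 5.1 Normalized Sentences

**Theorem 5.1.** For every $M\ge4$ there are a corpus in the normalized setting and a budget $n$ with $T(n)\ge n(\log\log M-1)$.

*Proof.* Let $q=\lfloor\log_4M\rfloor$ and $n=(q+1)!$. Index the coordinates by the grid $[n]\times[q]$. A set of coordinates defines a sentence that contains $2^q$ copies of each corresponding standard basis vector. The corpus consists of the $n$ rows of the grid and, for each $u\in[q]$, a partition of column $u$ into $n/(u+1)$ *groups* of size $u+1$. Every sentence has at most $(q+1)2^q\le M$ tokens.

Let $\Lambda=\log(1+2^q)>q\log2$. Covering a coordinate gains $\Lambda$ the first time and less than $\log2$ afterwards.

We claim that FisherSFT takes all groups of column $q$, then all groups of column $q-1$, and so on. While column $u$ is in progress, each of its remaining groups gains $(u+1)\Lambda$. Groups of lower columns gain less. A row gains at most $u\Lambda+q\log2<(u+1)\Lambda$. This proves the claim.

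Until the last group is taken, the value is below $nq\Lambda$, which is the value of the rows. The harmonic numbers satisfy $H_k\ge\log k+\frac12$, and $\log\log4<\frac12$. Therefore
$$T(n)/n\ge H_{q+1}-1\ge\log\log M-1. \qquad ∎$$

### 5.2 Two-Token Sentences

**Theorem 5.2.** For every $\rho\ge e^{16}$ there are a corpus satisfying Assumption 2.1, with at most two tokens per sentence, and a budget $n$ with $T(n)\ge n(\frac16\log\log\rho-1)$.

*Proof.* Let $R=\lfloor\log_4\log\rho\rfloor-1$ and $n=d=2^{R+1}$. Index the coordinates by bit strings $a=(a_0,\dots,a_R)$. For $j\in[R+1]$, let $c_j=4^{R+2-j}$. Define $w_j(a)=e^{-c_k}$, where $k$ is the least index $k\ge j$ with $a_k=1$, or $k=R+1$ if there is none. Set $V_0=\operatorname{diag}(w_1)$.

The corpus contains the $n$ *singles* $e_ae_a^\top$. For each $j\in[R]$ it also contains $n/4$ sentences of *level* $j$. To form these, pair each string $a$ having $a_j=1$ with the string $a'$ obtained by flipping bits $0,\dots,j-1$. The pair gives the matrix
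$$w_{j+1}(a)\,(e_ae_a^\top+e_{a'}e_{a'}^\top).$$
Note that $w_{j+1}(a)=w_{j+1}(a')$. Every matrix in the corpus is at most $I\preceq e^{c_1}V_0\preceq\rho V_0$.

We claim that FisherSFT takes the levels in increasing order. Suppose it has taken exactly the levels below $j$. Each diagonal entry $V_{aa}$ of the design matrix is then a sum of distinct numbers $e^{-c_k}$, the largest of which is $w_j(a)$. So $w_j(a)\le V_{aa}\le2w_j(a)$.

The sentences of level $j$ have disjoint supports. Until it is taken, each of them gains at least
$$2(c_j-c_{j+1}-\log2)=6c_{j+1}-2\log2 .$$
The two coordinates of a sentence of higher level differ in bit $j$. One has $V_{aa}\ge e^{-c_j}$ and the other has $V_{aa}\ge e^{-c_{j+1}}$. Such a sentence, and also any single, gains at most
$$c_j+c_{j+1}+2\log2=5c_{j+1}+2\log2 .$$
Since $c_{j+1}\ge4>4\log2$, the claim follows.

After all $Rn/4$ of these steps, the design matrix is at most $2e^{-4}I$. The singles alone give a design matrix of at least $I$. Hence $T(n)>Rn/4\ge n(\frac16\log\log\rho-1)$. ∎

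On these corpora, Algorithm 1 with $r=3$ has constant overhead.

### 5.3 Computational Hardness

We use a theorem of Trevisan (2001). There is a constant $C_0$ such that, for all large $q$, set cover with sets of size at most $q$ has no polynomial-time approximation within a factor $\log q-C_0\log\log q$, unless P = NP.

**Theorem 5.3.** There is a constant $C$ with the following property. Fix $r$ and $\rho$ such that $\mu=\min\{r,\log\rho\}$ is sufficiently large. Unless P = NP, no polynomial-time algorithm returns, for every corpus satisfying Assumption 2.1 and every $n$, a set $S$ with
$$f(S)\ge\mathrm{OPT}_n\qquad\text{and}\qquad|S|\le n(\log\mu-C\log\log\mu).$$
The same holds in the normalized setting with $\mu=\log M$.

*Proof.* Let $q=\lfloor\mu/\log\mu\rfloor$. For large $\mu$ we have $q^{q+1}\le e^\mu$. Take a set cover instance on $[d]$ with sets of size at most $q$. Let $V_0=I$, and turn each set into a sentence with $q^q$ copies of the basis vector of each of its elements. The corpus has rank at most $q$, scale $q^q$, and at most $q^{q+1}$ unit tokens per sentence. It is therefore admissible in either setting.

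Suppose an algorithm has overhead $\alpha\le\log q$. Run it with $n$ equal to the size of a smallest cover, by trying all values of $n$. Its output satisfies $f(S)\ge d\log(1+q^q)$.

Let $S$ leave $p$ elements uncovered and cover each other element $e$ exactly $c_e\geq 1$ times. Then
$$f(S)\le(d-p)\log(1+q^q)+\sum_e\log c_e\le(d-p)\log(1+q^q)+q|S| .$$
It follows that $p\le q\alpha n/(q\log q)\le n$. Adding one set for each uncovered element gives a cover of size at most $(\alpha+1)n$.

Trevisan's theorem now forces $\alpha\ge\log q-C_0\log\log q-1$, which is $\log\mu-O(\log\log\mu)$. ∎

Theorems 4.1 and 4.2 match this bound. The extra additive term from the factor $n+1$ in Theorem 4.2 is $O(n)$ when $n\ge\log r$. For smaller $n$ and fixed $r$, exhaustive search takes polynomial time. The best polynomial-time overhead is thus $\log\mu\pm O(\log\log\mu)$.

## 6 Conclusions

We measured selection by information gain in units of data. With normalized embeddings, FisherSFT matches the best $n$ sentences after $n(\log\log M+O(1))$ choices. This is tight, and its leading term is optimal among polynomial-time methods unless P = NP. Without normalization, greedy selection has unbounded overhead on two-token sentences, while clipping attains the optimal overhead $(1+o(1))\log r$. All of these results concern the design objective. How a gain in that objective affects the quality of the fine-tuned model is a separate question, which we do not address.

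## A Related Works

Submodular cover is the closest general framework. Wolsey (1982) bounds the number of greedy steps needed to reach a target value, and Tzoumas et al. (2015) apply this approach to log determinants. For real-valued functions, such bounds involve the logarithm of a ratio between initial and final gains or gaps. Neither $M$, $r$ nor $\rho$ controls that ratio.

For greedy selection of blocks, Haddock et al. (2026) prove a $1-1/e$ guarantee for the log volume. They also show that the ratio of volumes at equal budgets can be arbitrarily small. Sagnol (2010) studies design with matrices of higher rank and relates it to maximum coverage.

For rank-one design, rounding and local search give strong guarantees at a fixed budget (Nikolov, 2015; Madan et al., 2019; Singh and Xie, 2020; Lau and Zhou, 2022). These results lose a factor in the determinant, and all but the first require $n\ge d$. Our bounds lose nothing in value, allow any rank and budget, and never select a sentence twice.

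Several of our arguments build on earlier ideas.

**Set cover:** Integrating (2) charges each greedy step at the reciprocal of its gain, as in Chvátal (1979) and Wolsey (1982). The new ingredient is Lemma 4.3, which makes this integral converge at both ends. The grid in Theorem 5.1 adapts the classical bad instance for greedy set cover (Johnson, 1974).

**Size approximation for $k$-median:** Young (2025) matches the optimal cost of non-metric $k$-median using a logarithmic factor more facilities. This is the nearest analogue of Theorem 4.2, since diagonal matrices at widely separated scales behave like facility location. Our slightly enlarged fractional budget plays the role of filtering in Lin and Vitter (1992).

**Relaxation and rounding:** Clipping is a matrix counterpart of the spending restriction of Cole and Gkatzelis (2015), and is related to the relaxation of Nikolov (2015). Step 3 follows the pattern of the barrier method of Batson et al. (2012), in which each selected item pays for one shift of a parameter.

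## B Analysis of Clipped Optimal Design

**Proof of Lemma 3.1.** Sentences with $A_i=0$ have $B_i^W=0$ and $\beta_i^W=0$, so we ignore them. Write $A_i=XX^\top$, where $X$ has full column rank, and let $G_W=X^\top W^{-1}X$. Let $C_W$ be the matrix obtained by applying $\mu\mapsto\min\{1,1/\mu\}$ to the eigenvalues of $G_W$. The singular value decomposition of $W^{-1/2}X$ shows that
$$B_i^W=XC_WX^\top,\qquad\beta_i^W=-\log\det C_W .$$
In particular, clipping commutes with congruences.

For any $V\succ0$, the inequality $C_W^{-1}\succeq I$ gives
$$\frac{\det(V+A_i)}{\det V}=\det(I+G_V)\le\det(C_W^{-1}+G_V)=e^{\beta_i^W}\,\frac{\det(V+B_i^W)}{\det V}.$$
Replacing $A_i$ by $B_i^W$ for one $i\in S$ at a time proves (a).

For (b), it suffices to show that $C_{W'}$ minimizes $-\log\det C+\operatorname{tr}(CG_{W'})$ over $0\prec C\preceq I$. Work in an eigenbasis of $G_{W'}$. By Hadamard's inequality, replacing $C$ by its diagonal does not increase the objective, and the diagonal is feasible. For each eigenvalue $\mu$, the function $-\log c+c\mu$ is minimized over $(0,1]$ at $c=\min\{1,1/\mu\}$. ∎

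**Proof of Lemma 3.2.** Define
$$\Psi(W)=\log\det W-d+\operatorname{tr}(W^{-1}V_0)+\max_{z'\in Z}\sum_iz'_i\big(\beta_i^W+\operatorname{tr}(W^{-1}B_i^W)\big).$$
Consider one iteration, and let $\nu_1,\dots,\nu_d$ be the eigenvalues of $W^{-1}W^+$. Taking $z'=z$ gives
$$\Psi(W)\ge F_W(z)+\sum_j(\nu_j-1-\log\nu_j).\tag{3}$$
The gradient has entries $s_i=\beta_i^W+\operatorname{tr}((W^+)^{-1}B_i^W)$. By Lemma 3.1(b) with $W'=W^+$, and by the choice of $z$,
$$\Psi(W^+)\le\log\det W^+-d+\operatorname{tr}((W^+)^{-1}V_0)+\langle s,z\rangle+\frac{\delta^2}8=F_W(z)+\frac{\delta^2}8 .$$
If the stopping test fails, some $\nu_j$ lies outside $[1-\delta,1+\delta]$, and the sum in (3) is at least $\delta^2/4$. So $\Psi$ falls by at least $\delta^2/8$.

By (3), $\Psi\ge\log\det V_0$ throughout. Initially $\Psi(V_0)\le\log\det V_0+Nr(1+\log\rho)$. The bound on the number of iterations follows. ∎

**Proof of Lemma 3.3.** At most $2m$ sentences have $z_i\ge\frac12$, and fewer than $m$ have $s_i>\lambda$. This gives the bound on $|S|$.

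Assume $W=I$, and let $G=\sum_iz_i\beta_i$. Since $W\succeq V_0$, we have $G\le Nr\log\rho$.

We first bound the optimum. Let $|O|\le n$. The entries of $s$ are nonnegative, so the definition of $\lambda$ gives
$$\langle s,\mathbf 1_O\rangle\le\max_{z'\in Z}\langle s,z'\rangle-\lambda(m-n).$$
By Lemma 3.1(a), the concavity of $F_W$, and $W^+\preceq(1+\delta)I$,
$$\log\det V_O\le F_W(z)+\langle s,\mathbf 1_O-z\rangle\le G-\lambda(m-n)+d\delta+\frac{\delta^2}8 .\tag{4}$$

Next we analyze the greedy steps. For any $S$ we have $U_S\succeq I$. If $i\in S$, then $U_S\succeq I+A_i-B_i$. The latter matrix is $A_i$ with its eigenvalues raised to at least one. Operator monotonicity therefore gives
$$\operatorname{tr}(B_i\log U_S)\ge\operatorname{tr}\big(B_i\log(I+A_i-B_i)\big)=\beta_i\qquad(i\in S).\tag{5}$$
For $i\notin S$, let $D_i=\log\det U_{S\cup\{i\}}-\log\det U_S$. The matrix $\log U_{S\cup\{i\}}-\log U_S$ is positive semidefinite, and $B_i\preceq I$. Applying (5) to $S\cup\{i\}$,
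$$D_i\ge\operatorname{tr}\big(B_i(\log U_{S\cup\{i\}}-\log U_S)\big)\ge\beta_i-\operatorname{tr}(B_i\log U_S).\tag{6}$$

Let $\xi(S)=G-(1+\delta)\log\det U_S$. We have $\sum_iz_iB_i\preceq(1+\delta)I$ and $\log U_S\succeq0$. Together with (5) and (6), these give
$$\xi(S)\le\sum_iz_i\big(\beta_i-\operatorname{tr}(B_i\log U_S)\big)\le\sum_{i\notin S}z_i\min\{\beta_i,D_i\}.$$

Sentences outside the initial set have $\beta_i\le s_i\le\lambda$, so initially $\xi\le m\lambda$. While $\xi$ is positive, some $D_i$ is at least $\xi/m$, and a greedy step multiplies $\xi$ by at most $1-1/m$. Also $\xi$ never increases. At the end of Step 2, therefore,
$$\xi\le\frac{m\lambda}{1+\log r}=\lambda(m-n).$$
This implies $\log\det U_S\ge G-\lambda(m-n)-\delta G$.

Finally,
$$\widetilde V=W^++\sum_{i\in S}(A_i-z_iB_i)\succeq(1-\delta)U_S\succeq(1-\delta)I .$$
Hence $\log\det\widetilde V\ge\log\det U_S-2d\delta$. Comparing with (4), the total error is at most $3d\delta+\delta G+\delta^2/8\le1$. ∎

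**Proof of Lemma 3.4.** Assume $\widetilde V=I$. By Lemma 3.3, $B_i\preceq W\preceq bI$, and $1\le b\le1+1/r$. For $i\notin S$ we have $z_i<\frac12$. Comparing coefficients shows that $V(J,u)\succeq e^{-u}I$.

Let $\Phi(J,u)=\log\det V(J,u)$. For fixed $J$, this is a constant plus a sum of terms $\log(1+e^{-u}\nu)$ with $\nu\ge0$. It is therefore convex in $u$. Its negative derivative is
$$k(J,u)=e^{-u}\sum_{i\notin S\cup J}z_i\operatorname{tr}\big(V(J,u)^{-1}B_i\big),$$
which does not increase when $J$ grows.

*Step 3 keeps $\Phi\ge0$.* Initially $\Phi=0$. Adding $i$ to $J$ increases $V=V(J,u)$ by $(1-e^{-u}z_i)B_i\succeq B_i/2$. The eigenvalues $\mu$ of $V^{-1}B_i$ lie in $[0,be^u]$. On this interval, concavity gives
$$\log(1+\mu/2)\ge\frac{\mu}{be^u}\log(1+e^u/2).$$
Sum over the eigenvalues and average over $i$ with weights $z_i/m$. This shows that the best sentence increases $\Phi$ by at least $\eta(u)\,k(J,u)$. By convexity, the subsequent increase in $u$ lowers $\Phi$ by at most $\eta(u)\,k(J\cup\{i\},u)\le\eta(u)\,k(J,u)$.

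*Step 3 is short.* Since $\eta(u)\ge0.4/(bm)$, we have $u\ge2$ after $\lceil5bm\rceil$ iterations. Since $\eta(u)\ge(u-1)/(bm)$, each later iteration multiplies $u-1$ by at least $1+1/(bm)\ge e^{1/(bm+1)}$. Step 3 thus ends with
$$|J|\le(bm+1)\log(r\log r)+O(m)=(m+1)\log(r\log r)+O(m).$$

*The final value of $k$ is $O(m)$.* We have $V(J,0)\preceq I+\sum_{i\in J}B_i$. By submodularity, $\Phi(J,0)\le|J|\,r\log(1+b)$. Convexity, $\Phi(J,u)\ge0$ and $u\ge r\log r$ then give
$$k\le\frac{\Phi(J,0)-\Phi(J,u)}u\le\frac{|J|\log(1+b)}{\log r}=O(m).$$

*Step 4 loses $O(m)$.* Give each piece $p$ of sentence $i$ the weight $\omega_p=e^{-u}z_i$. These weights sum to at most $e^{-u}rm\le m$. By the Cauchy–Binet formula,
$$\frac{\det V(J,u)}{\det Q}=\sum_P\det\Gamma_P\prod_{p\in P}\omega_p ,$$
where $P$ ranges over sets of pieces and $\Gamma_P$ is the corresponding principal submatrix.

Differentiating in $u$ shows that $|P|$ has mean $k$ under the distribution proportional to the summands. By Markov's inequality, sets with $|P|\le2k$ carry at least half of the sum. Also $\sum_P\prod_{p\in P}\omega_p=\prod_p(1+\omega_p)\le e^m$. Hence some $P$ with $|P|\le2k$ satisfies
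$$\det(I+\Gamma_P)\ge\det\Gamma_P\ge\frac{e^{-m}\det V(J,u)}{2\det Q}.$$

Nikolov's algorithm finds a set $P'$ of at most $2k$ pieces whose minor is within a factor $e^{O(m)}$ of this one. Since $A_i\succeq B_i$, adding the sentences that own these pieces yields
$$\det V_{S\cup J}\ge\det\Big(Q+\sum_{p\in P'}v_pv_p^\top\Big)=\det Q\,\det(I+\Gamma_{P'})\ge e^{-O(m)},$$
where the last step uses $\Phi\ge0$ at the end of Step 3. Step 4 adds at most $2k=O(m)$ sentences, which completes the proof. ∎
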